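# Square-Root Approximations for Fare Zone Assignment on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fare Zone Assignment (FZA), an operator cuts a tree with $n$ vertices into zones. Travelers pay a non-decreasing, subadditive function of the number of zone borders they cross, and they drop out if this number exceeds their budget. Hoefer, Kauther, Pabst, Peis and Tran gave a randomized $O(\log n/\log\log n)$-approximation for maximizing revenue. We give a deterministic polynomial-time $O(\sqrt{\log n\log\log n})$-approximation.

More precisely, suppose that the budget-to-length ratios of the travelers fall into $\kappa\le\log_2 n+1$ dyadic classes, and let $u_{\max}$ be the largest budget. We obtain the ratio $O(\sqrt{\kappa})$ in time $n^{O(\log\log u_{\max})}$, and the ratio $O(\sqrt{\kappa\log\log u_{\max}})$ in polynomial time. The dependence on $\kappa$ is optimal up to a constant factor. For every large $\kappa$, a ratio of $c\sqrt\kappa$ is NP-hard to achieve, where $c>0$ is an absolute constant. This holds already for linear prices and budgets bounded in terms of $\kappa$, where the $O(\sqrt\kappa)$-approximation runs in polynomial time.

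## 1 Introduction

Many transit operators charge by the number of zones that a journey visits. An additional zone border raises the fare of everyone who crosses it, but it may also drive some of these travelers away. Hoefer et al. [11] studied this trade-off on tree networks with a fixed pricing function. Their algorithms split the travelers into classes and serve one class well, so they lose a factor equal to the number of classes. We show how to reduce the loss to about the square root of the number of density classes, and we show that the square root cannot be avoided.

**The model.** Let $T=(V,E)$ be a tree with $n$ vertices. Each *commodity* $i\in[k]$ has a path $P_i\subseteq E$, a weight $w_i\in\mathbb N$ and a budget $u_i\in\mathbb N_0$. We may assume $u_i\le|P_i|$. The pricing function $f\colon\mathbb N_0\to\mathbb Q_{\ge0}$ is non-decreasing and subadditive.

**Definition 1 (FZA [11]).** Find a cut set $F\subseteq E$ that maximizes $\mathrm{rev}(F)=\sum_i\mathrm{rev}_i(F)$. Here $\mathrm{rev}_i(F)=w_if(|P_i\cap F|)$ if $|P_i\cap F|\le u_i$, in which case $i$ is *served*, and $\mathrm{rev}_i(F)=0$ otherwise.

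We write $\mathrm{rev}_M$ for the revenue from $M\subseteq[k]$, and $F^*$ for an optimal solution. As in [11], the $j$-th *density class* consists of the commodities with $u_i\ge1$ and $u_i/|P_i|\in(2^{-j},2^{1-j}]$. Let $\kappa$ be the number of non-empty density classes, so $\kappa\le\log n+1$. We assume $\kappa\ge 1$, since otherwise $\emptyset$ is optimal. Logarithms are binary, and $\log\log u$ is read as $1$ for $u\le4$.

**Connections to network pricing.** In the Tollbooth problem [9], edges receive arbitrary non-negative prices, and a customer pays the price of her path if she can afford it. FZA allows only the prices $0$ and $1$, and it applies $f$ to their sum.

### 1.1 Related Work

Hoefer et al. [11] give two algorithms for general trees. Their Single Density algorithm serves one density class and has ratio $O(\kappa)$. Their main result is a randomized $O(\log n/\log\log n)$-approximation, which is the best previous ratio in terms of $n$ that we know of. They also prove APX-hardness. Fiorini et al. [3] give constant-factor and parameterized approximations for a different model, in which all budgets are hard constraints.

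The main result of [11] builds on the Tollbooth algorithm of Gamzu and Segev [5], which improved on [2] and was extended to cactus graphs in [18]. Guessing total prices of subpaths in a recursive decomposition is central to [5] and to the PTAS for paths of Grandoni and Rothvoß [6].

Our algorithm uses the Single Density algorithm and a decomposition in the style of top trees [1]. From the Sparsest Cut algorithm of Gupta, Talwar and Witmer [8] we take the idea of lifting a linear program along the root paths of a decomposition. Rounding it from the top makes the two ends of a demand conditionally independent.

Our reduction encodes answers by geometrically growing prices, as in [12, 15]. It starts from a smooth repetition of the equation–variable game with Hadamard-type questions, an approach developed in [13, 14, 16]. Its analysis uses weak regularity [4] to replace sparse functions by bounded ones, following the transference idea of Green and Tao [7].

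### 1.2 Our Contribution

**Approximation results.** Sections 2 and 3 prove the following trade-off. Running times omit a factor polynomial in the input length.

**Theorem 2.** *For every integer $\tau\ge1$, FZA has a deterministic algorithm with running time $n^{O(\tau)}$ and approximation ratio*
$$O\Big(\sqrt{\kappa\,\lceil(\log\log u_{\max})/\tau\rceil}\Big).$$
*In particular, one obtains*

- *the ratio $O(\sqrt{\kappa\log\log u_{\max}})\subseteq O(\sqrt{\log n\log\log n})$ in polynomial time, and*
- *the ratio $O(\sqrt\kappa)\subseteq O(\sqrt{\log n})$ in time $n^{O(\log\log u_{\max})}$.*

The square root arises from two bounds. Let $W=\sum_iw_if(u_i)$ be the total willingness to pay. The Single Density algorithm earns $\Omega(W/\kappa)$. Our new algorithm, in its slower version, earns $\Omega(\mathrm{rev}(F^*)^2/W)$. The geometric mean of the two is $\Omega(\mathrm{rev}(F^*)/\sqrt\kappa)$.

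**Hardness results.** Section 4 proves a matching lower bound.

**Theorem 3.** *There is a constant $c>0$ with the following property. For every sufficiently large $\kappa$ there is a number $\Delta(\kappa)$ such that FZA is NP-hard to approximate within $c\sqrt\kappa$ on instances with $f(x)=x$, at most $\kappa$ density classes, and all path lengths and budgets at most $\Delta(\kappa)$.*

On these instances, Theorem 2 gives $O(\sqrt\kappa)$ in polynomial time, so their approximation threshold is $\Theta(\sqrt\kappa)$ unless P = NP. For unrestricted budgets, $\Theta(\sqrt\kappa)$ is the threshold for quasi-polynomial time, unless NP has quasi-polynomial algorithms.

We do not prove a matching lower bound as a function of $n$. We also leave open whether polynomial time requires the factor $\sqrt{\log\log u_{\max}}$.

## 2 Warm-Up—Thinning a Cut Set

Setting $f(0)=0$ keeps $f$ non-decreasing and subadditive, and it lowers every revenue by at most $\mathrm{rev}(\emptyset)$. Since an algorithm can also try $\emptyset$, this change adds at most $1$ to its ratio. In Sections 2 and 3 we therefore assume $f(0)=0$ and discard commodities with $u_i=0$. We also assume $f(1)>0$, since otherwise $f=0$.

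For integers $1\le x\le b$, monotonicity and subadditivity give
$$f(b)\le\lceil b/x\rceil f(x)\le\tfrac{2b}{x}f(x).\tag{1}$$
The function $f_i(x):=f(\min\{x,u_i\})$ is also non-decreasing and subadditive, so it satisfies (1) as well. Let $W(M):=\sum_{i\in M}w_if(u_i)$ and $W:=W([k])$. To *thin* a cut set at rate $\rho$ means to keep each of its edges independently with probability $\rho$.

**Lemma 4.** *Let $N=|F\cap P_i|$ and $b\in[u_i]$. After $F$ is thinned at rate $\rho$, the expected revenue from $i$ is at least*
$$w_i\,\frac{f(b)}{2b}\Big(\rho N-\frac{\rho^2N^2}{b}\Big).$$

*Proof.* Let $N'$ be the number of cuts that remain on $P_i$. Given that a particular cut remains, Markov's inequality shows that $b$ or more others remain with probability at most $\rho N/b$. Hence $\mathbb E[N'\mathbf 1\{N'\le b\}]\ge\rho N(1-\rho N/b)$. If $N'\le b$, then $i$ is served, and $f(N')\ge N'f(b)/(2b)$ by (1). ∎

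The next bound is that of the Single Density algorithm [11], in the form we need.

**Proposition 5.** *A cut set with revenue at least $3W/(32\kappa)$ can be computed deterministically in polynomial time.*

*Proof.* Choose a density class $M$ with $W(M)\ge W/\kappa$, say the $j$-th, and thin $E$ at rate $\rho=2^{-j-1}$. Every $i\in M$ has $\rho|P_i|/u_i\in[1/4,1/2)$. Lemma 4 with $b=u_i$ gives an expected revenue of at least $\frac3{32}w_if(u_i)$. The number of cuts on the undecided edges of a path is binomial, so we can apply the method of conditional expectations. ∎

## 3 Square-Root Approximation

We identify subtrees with their edge sets. A *border vertex* of a subtree is incident to an edge inside it and to an edge outside it.

**Definition 6.** A *cluster* is a non-empty subtree $C$ with at most two border vertices. If it has two, its *spine* $S(C)$ is the path between them. Otherwise $S(C)=\emptyset$.

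**Lemma 7.** *Every cluster with $m\ge2$ edges can be partitioned efficiently into at most four clusters with at most $2m/3$ edges each.*

*Proof.* Each branch at a centroid vertex $v$ has at most $\lfloor(m+1)/2\rfloor\le2m/3$ edges. Take a branch with at least $m/3$ edges if there is one. Otherwise collect branches until they first total $m/3$ or more. This splits the cluster at $v$ into two subtrees with at most $2m/3$ edges each.

At most one of the two has three border vertices. Split it at the median of these three vertices into at most three subtrees, each containing at most one of the three besides the median. ∎

Applying Lemma 7 recursively to $T$ gives a hierarchy of clusters of depth at most $2\log n$, whose leaves are single edges.

**Observation 8.** *Let $D$ be a cluster. Let $P$ be the spine of a cluster containing $D$, or a path whose first and last edges are not in $D$. Then $P\cap D$ is empty or equals $S(D)$.*

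Indeed, a non-empty intersection is a path both of whose ends are border vertices of $D$.

**Layers.** Define the set of *labels* and the layer height by
$$\Lambda:=\{0,1,2,4,\dots,2^{\lceil\log u_{\max}\rceil},\infty\},\qquad g:=\lceil\tau\log n/\log|\Lambda|\rceil .$$
*Layer $j$* consists of the non-leaf clusters whose depth lies in $[(j-1)g,jg)$. There are $\ell\le\lceil2\log|\Lambda|/\tau\rceil$ layers. The *home* of commodity $i$ is the smallest cluster of the hierarchy that contains $P_i$. Let $M_j$ be the set of commodities whose home is in layer $j$, and let $M_0$ be the set of those with $|P_i|=1$.

**Theorem 9.** *For each $j$ with $M_j\ne\emptyset$, a cut set with revenue at least*
$$\frac{\mathrm{rev}_{M_j}(F^*)^2}{1024\,W(M_j)}$$
*can be computed deterministically in time $n^{O(\tau)}$.*

We first derive Theorem 2 from this bound.

*Proof (of Theorem 2).* Return the best of the cut sets from Proposition 5 and Theorem 9, and let $\mathrm{ALG}$ be its revenue. By the Cauchy–Schwarz inequality and $W\le\frac{32}3\kappa\,\mathrm{ALG}$,
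$$\mathrm{rev}(F^*)\le\sum_{j=0}^{\ell}\sqrt{1024\,\mathrm{ALG}\cdot W(M_j)}\le\sqrt{1024(\ell+1)\,\mathrm{ALG}\cdot W}\le105\sqrt{(\ell+1)\kappa}\;\mathrm{ALG}.$$
The claim follows from $\log|\Lambda|=O(\log\log u_{\max})$. ∎

### 3.1 Rounding Algorithm—Proof of Theorem 9

For $j=0$, the cut set $E$ earns all of $W(M_0)$. Now fix $j\ge1$. Call the clusters of layer $j$ *inner*, and call their children that are not inner *pieces*. The pieces are edge-disjoint. For a cut set $F$ and a cluster $D$, write $N_D:=|F\cap S(D)|$.

**States.** Let $a_Q,b_Q$ be the border vertices of a piece $Q$, with $a_Q=b_Q$ if there is only one. Root $Q$ at $a_Q$. We build a forest whose nodes are the inner clusters and the pairs $(Q,v)$, where $v$ is a vertex of the piece $Q$. The inner clusters are connected as in the hierarchy, and the nodes $(Q,v)$ are connected as in $Q$. The node $(Q,a_Q)$ is a child of the parent cluster of $Q$.

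- A state of an inner cluster $C$ is a function $\lambda$ that assigns a label to every child of $C$ and to every child of an inner ancestor of $C$. The label $\lambda(D)$ estimates $N_D$.
- A state of $(Q,v)$ is a triple $(\lambda,\alpha,\beta)$, where $\lambda$ is a state of the parent cluster of $Q$ and $\alpha,\beta\in\{0,\dots,n-1\}$. We require $\alpha=0$ if $v=a_Q$, and $\beta=0$ if $v=b_Q$.

The state of a node is *compatible* with that of its parent if it repeats all of the parent's labels and, along an edge $e$ of a piece $Q$, the pair $(\alpha,\beta)$ behaves as follows. It either stays the same, or it changes by $(+1,-1)$ for $e\in S(Q)$ and by $(+1,+1)$ for $e\notin S(Q)$. If it changes, we cut $e$.

A compatible assignment of states thus defines a cut set $F$. At $(Q,v)$, the numbers $\alpha$ and $\beta$ count the cuts from $v$ to $a_Q$ and to $b_Q$. In particular, $\beta=N_Q$ at $(Q,a_Q)$.

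One more restriction keeps rounding errors from accumulating over the levels. Let $D$ be a child of an inner cluster, and let $Q\subseteq D$ be a piece with $\emptyset\ne S(Q)\subseteq S(D)$. By Observation 8, $S(D)$ is the disjoint union of $S(Q)$ and the spines of some clusters that branch off the chain from $D$ down to $Q$. Call the set of these clusters $\mathcal R(D,Q)$. We allow a state $(\lambda,0,\beta)$ at $(Q,a_Q)$ only if, for all such $D$,
$$\beta+\sum_{D'\in\mathcal R(D,Q)}\lambda(D')\le2\lambda(D).\tag{2}$$

**The two halves of a commodity.** Let $i\in M_j$ have home $C$ and endpoints $v^1,v^2$. Its two end edges lie in pieces $Q^1,Q^2$, which are contained in different children of $C$. By Observation 8, $P_i$ is the disjoint union of $P_i\cap Q^1$, $P_i\cap Q^2$, and the spines of some *side clusters*. These branch off the two chains from $C$ down to $Q^1$ and $Q^2$.

Assign a side cluster to half $1$ if its parent lies on the first chain, which includes $C$. Otherwise assign it to half $2$. For $h\in\{1,2\}$ let
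$$Z_i^h:=|F\cap P_i\cap Q^h|+\sum_{D\text{ in half }h}\lambda(D),$$
and let $A_i^h$ be the event $Z_i^h\le2u_i$. The path $P_i\cap Q^h$ joins $v^h$ to a border vertex of $Q^h$. Hence $Z_i^h$ is determined by the state of the single node $(Q^h,v^h)$.

**The linear program.** The variables describe a distribution on the states of each node, and a distribution on compatible pairs of states for each edge of the forest. The marginals of each edge distribution must equal the two node distributions.

Such variables define a random compatible assignment $(\sigma_\nu)_\nu$. We sample the roots, and then sample each child independently given the state of its parent. Every node then has its prescribed distribution. We use $\Pr$ and $\mathbb E$ for this process.

For every inner cluster $C$, state $\lambda$ of $C$ and child $D$ with $\lambda(D)<\infty$, we require
$$\tfrac12\lambda(D)\Pr[\sigma_C=\lambda]\le\mathbb E\big[N_D\mathbf 1\{\sigma_C=\lambda\}\big]\le\lambda(D)\Pr[\sigma_C=\lambda].\tag{3}$$
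For every $i\in M_j$ with home $C$ and every state $\lambda$ of $C$, put
$$p^h_{i\lambda}:=\Pr[A_i^h,\ \sigma_C=\lambda],\qquad m^h_{i\lambda}:=\mathbb E\big[f_i(Z_i^h)\mathbf 1\{A_i^h,\ \sigma_C=\lambda\}\big].$$
We add a variable $r_{i\lambda}\ge0$ with the constraints
$$r_{i\lambda}\le m^1_{i\lambda}+m^2_{i\lambda},\qquad r_{i\lambda}\le f(u_i)\,p^1_{i\lambda},\qquad r_{i\lambda}\le f(u_i)\,p^2_{i\lambda}.\tag{4}$$
The objective is to maximize $\sum_iw_ir_i$, where $r_i:=\sum_\lambda r_{i\lambda}$.

These constraints are linear. The state of a node determines the states of all inner clusters above it, and $N_D$ is a sum of terms $N_Q$. So every expression in (3) and (4) is a sum of expectations over single nodes.

**Lemma 10.** *The linear program has value at least $\mathrm{rev}_{M_j}(F^*)$.*

*Proof.* Use the cuts of $F^*$ inside the pieces, and let $\lambda(D)$ be the smallest label that is at least $N_D$. Every finite label satisfies $N_D\le\lambda(D)\le2N_D$. If $\lambda(D)$ is finite, then so are the labels on $\mathcal R(D,Q)$. Hence this deterministic assignment satisfies (2) and (3).

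Suppose that $F^*$ serves $i$ with $N$ cuts. Then all side clusters of $i$ have finite labels, and $N\le Z_i^1+Z_i^2\le2N\le2u_i$. Both events $A_i^h$ hold, and $f(N)\le f_i(Z_i^1)+f_i(Z_i^2)$. So (4) permits $r_i=f(N)$. ∎

**Description of the algorithm.** Solve the linear program, sample an assignment, and thin the resulting cut set $F$ at rate $1/32$. Call the result $F'$.

**Approximation guarantee.** The labels of a sampled assignment need not match its true numbers of cuts. They do control the first two moments, and this suffices.

**Lemma 11.** *Let $D$ be a child of the inner cluster $C$. Given $\sigma_C=\lambda$ with $\lambda(D)<\infty$, we have $\mathbb E[N_D]\ge\lambda(D)/2$ and $\mathbb E[N_D^2]\le2\lambda(D)^2$.*

*Proof.* The first bound is (3). For the second, write $N_D^2=\sum_QN_QN_D$, where $Q$ ranges over the pieces whose spines make up $S(D)$. Condition on the state of $(Q,a_Q)$. It fixes $N_Q$ and the states of all nodes above it.

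By (2), each $D'\in\mathcal R(D,Q)$ has a finite label. The cuts in $D'$ depend on our conditioning only through the state of the parent of $D'$. So (3) bounds the conditional expectation of $N_{D'}$ by its label, and (2) bounds that of $N_D$ by $2\lambda(D)$. Summing over $Q$ gives $\mathbb E[N_D^2]\le2\lambda(D)\,\mathbb E[N_D]\le2\lambda(D)^2$. ∎

**Lemma 12.** *Every $i\in M_j$ satisfies $\mathbb E[\mathrm{rev}_i(F')]\ge w_ir_i^2/(1024f(u_i))$.*

*Proof.* Condition on the states of $(Q^1,v^1)$, $(Q^2,v^2)$ and all their ancestors. Suppose that $A_i^1$ and $A_i^2$ hold, so that $Z:=Z_i^1+Z_i^2\le4u_i$. The cuts in a side cluster depend on this conditioning only through the state of its parent. By Lemma 11 and Minkowski's inequality, $N:=|F\cap P_i|$ has conditional moments $\mathbb E[N]\ge Z/2$ and $\mathbb E[N^2]\le2Z^2$.

For $Z\ge1$, apply Lemma 4 with $b=\lceil Z/4\rceil\le u_i$. The conditional expected revenue is at least
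$$w_i\frac{f(b)}{2b}\Big(\frac Z{64}-\frac{8Z}{1024}\Big)=\frac{w_iZf(b)}{256\,b}\overset{(1)}\ge\frac{w_if_i(Z)}{512}\ge\frac{w_i}{1024}\big(f_i(Z_i^1)+f_i(Z_i^2)\big).$$
The final bound also holds for $Z=0$.

Let $C$ be the home of $i$, and let $\pi_\lambda:=\Pr[\sigma_C=\lambda]$. Given $\sigma_C$, the variables $Z_i^1$ and $Z_i^2$ are independent. Summing over the states with $\pi_\lambda>0$, we get
$$\mathbb E\Big[\big(f_i(Z_i^1)+f_i(Z_i^2)\big)\mathbf 1\{A_i^1,A_i^2\}\Big]=\sum_\lambda\frac{m^1_{i\lambda}p^2_{i\lambda}+m^2_{i\lambda}p^1_{i\lambda}}{\pi_\lambda}\overset{(4)}\ge\sum_\lambda\frac{r_{i\lambda}^2}{f(u_i)\pi_\lambda}\ge\frac{r_i^2}{f(u_i)}.$$
The last step is the Cauchy–Schwarz inequality with $\sum_\lambda\pi_\lambda=1$. ∎

*Proof (of Theorem 9).* Lemma 12, the Cauchy–Schwarz inequality and Lemma 10 give
$$\mathbb E[\mathrm{rev}(F')]\ge\frac{(\sum_iw_ir_i)^2}{1024\,W(M_j)}\ge\frac{\mathrm{rev}_{M_j}(F^*)^2}{1024\,W(M_j)}.$$
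Each node has at most $n^2|\Lambda|^{4g}\le n^{4\tau+2}|\Lambda|^4$ states, so the linear program has size $n^{O(\tau)}$.

To derandomize, fix the states from the top down and then fix the thinning decisions, never lowering the conditional expected revenue. This expectation can be computed exactly in time $n^{O(\tau)}$. For each commodity, node and state, a bottom-up convolution gives the distribution of the number of surviving cuts on $P_i$ that are decided below the node. ∎

## 4 Hardness Results

We now prove Theorem 3. Let $q\ge3$ be a prime, and put
$$d:=9,\qquad R:=q^d,\qquad N:=R^4.$$
We construct instances with at most $R^2$ density classes and a gap of $\Omega(R)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $q$. We use two known results.

- **Håstad [10].** For every $\varepsilon>0$, the following is NP-hard. Given linear equations over $\mathbb F_q$ with three variables each, distinguish the *yes-case*, where some assignment satisfies a $1-\varepsilon$ fraction, from the *no-case*, where none satisfies more than half.
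- **Raz [17].** In the *equation–variable game*, one prover receives a random equation and returns a solution of it. The other receives a random variable of that equation and returns a value. They win if they agree. In the no-case the game has value at most $5/6$, so its $t$-fold parallel repetition has value at most $2^{-c_qt}$ for some $c_q>0$.

Each of our commodities has two branches. The number of cuts on the first encodes one of $R$ answers, and the commodity pays if this answer is correct. It is served only if the second branch has few cuts, and this can be arranged for about a $1/R$ fraction of the commodities. In the yes-case the two conditions can be made to coincide. In the no-case they behave as if they were independent.

### 4.1 The Construction

**Slots.** A *slot* is a tuple $j=(a_d,b_d,\dots,a_1,b_1)$ with $a_s\in[q]$ and $b_s\in[N]$. We order the set $J$ of slots lexicographically, and we note that $|J|=RN^d$. Two slots *conflict* if the first digit in which they differ is one of the $a_s$.

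Fixing the digits $a_d,b_d,\dots,a_s$ defines an *$s$-block* of slots. Fixing $b_s$ as well defines one of the $N$ *units* of that block. Two $s$-blocks are *siblings* if they differ only in $a_s$. Let $B_s(j)$ be the $s$-block containing $j$. The slots that conflict with $j$ are exactly those in siblings of $B_1(j),\dots,B_d(j)$. A conflict-free set has at most $N^d=|J|/R$ slots.

**Questions.** The integers $t$ and $n_j$ below depend only on $q$ and are fixed in Lemma 14. For each slot $j$, draw $n_j+t$ independent random equations. The *items* of $j$ are the first $n_j$ equations and one random variable from each of the other $t$. Let $I$ denote the list of all items.

The *domain* of an equation is its affine plane of solutions, and the domain of a variable is $\mathbb F_q$. For each block $B$, draw a uniformly random affine function $y_B$ to $\mathbb F_q$. It is defined on the product of the domains of all items up to the last slot of $B$.

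The question of slot $j$ is formed as follows.

1. Let $U$ list all equations drawn for the slots $j'\ge j$, in uniformly random order.
2. Let $A$ be the product of the domains of the items before $j$ and of the equations in $U$. Let $H$ be the vector space of affine functions on $A$.
3. By composing with coordinate projections, regard $y=(y_{B_1(j)},\dots,y_{B_d(j)})$ as an element of $H^d$.
4. Draw $M\in\mathrm{GL}_d(\mathbb F_q)$ and $r\in\mathbb F_q^d$ uniformly. The *question* is $x=(U,My+r)$, and $r$ is its *correct answer*.

**Budgets and lengths.** Identify $\mathbb F_q^d$ with $[R]$. Let $X:=4N$, and let $\Gamma\ge4|J|$ be a power of two. Define
$$e(j):=\sum_s\big(a_sX^{2s}-b_sX^{2s-1}\big),\qquad u_{j,r}:=\Gamma^{e(j)+r},\qquad L_j:=\Gamma^{\,e(j)+R+2\sum_s(q-a_s)X^{2s}}.$$
In these exponents, the first digit in which two slots differ outweighs all later digits by at least $X/2\ge R$. Hence, for $j<j'$, we have $L_{j'}\le L_j/\Gamma$ and
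$$e(j')\ge e(j)+R\ \text{ if $j,j'$ conflict},\qquad e(j')\le e(j)-R\ \text{ otherwise}.\tag{5}$$

**The tree.** The tree records a random descent that processes the slots in order. It has a *junction* of slot $j$ for every possible history before $j$. Below each such junction hang disjoint paths with $L_j$ edges: one *bypass*, and one *link* for each possible question of slot $j$.

With probability $1/2$ the descent takes the bypass. Otherwise it takes the link of a fresh question, sampled independently from the distribution of $x$ given the earlier items. It then follows one more edge, which records the items of $j$ and the functions $y_B$ of the blocks that end at $j$. This edge leads to a junction of the next slot, or finally to a leaf.

Let $z$ be the random leaf and $v_j$ its junction of slot $j$. Given $I$, all choices of bypasses and links and all functions $y_B$ are mutually independent.

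**The commodities.** Let $f(x)=x$. For every slot $j$, take every possible outcome $(z,x,r)$ in which $z$ uses the bypass at $v_j$. Create a commodity from $z$ to the lower end of link $x$ at $v_j$. It has budget $u_{j,r}$ and weight $\Pr[z,x,r]/u_{j,r}$. A common factor makes the weights integral, and we ignore it.

The path of this commodity has between $2L_j$ and $3L_j$ edges. The ratio $u_{j,r}/L_j$ is a power of two that depends only on $(a_1,\dots,a_d,r)$. So there are at most $R^2$ density classes. Path lengths are bounded in terms of $q$. For fixed $q$, the descent has a constant number of steps with polynomially many outcomes each, so the construction takes polynomial time.

### 4.2 Analysis of the Gap

**Lemma 13.** *If $\varepsilon$ is small enough in terms of $q$, then the optimal revenue in the yes-case is $\Omega(|J|/R)$.*

*Proof.* Fix a good assignment. Choose $\varepsilon$ so that it satisfies all drawn equations with probability at least $1/2$. The assignment gives a point in the domain of every variable and every satisfied equation. For each violated equation, fix an arbitrary point of its domain. Call $B$ *marked* if $y_B$ vanishes at the resulting point. Given the equations and items, blocks are marked independently with probability $1/q$.

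Call $v_j$ *closed* if some $B_s(j)$ has an earlier marked sibling. This is determined by the history. At every other junction, cut $u_{j,r'}/2$ edges of each link $(U,y')$, where $r'$ is the value of $y'$ at our point of $A$. Make no other cuts.

Fix $j$. With probability at least $\frac14(3q)^{-d}$, the following all hold: the descent takes the bypass at $j$, all drawn equations are satisfied, and each $B_s(j)$ is marked and has no earlier marked sibling. Then $v_j$ is not closed and $r'=r$, so link $x$ has $u_{j,r}/2$ cuts. The junctions of all later conflicting slots are closed. By (5), the other later slots contribute at most $|J|\Gamma^{e(j)}\le u_{j,r}/2$ cuts. So the commodity is served and pays at least half of its budget. ∎

For the no-case we need the following lemma, which is proved in Appendix A.

**Lemma 14.** *The numbers $t$ and $n_j$ can be chosen, depending only on $q$, so that the following holds in the no-case. Fix a junction $v$ of slot $j$ and a map $\varphi$ from questions to answers. For $s\in[d]$, let $g_s\in[\frac1{2q},1]$ be a function of $I$ and $y_{B_s(j)}$. Then*
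$$\mathbb E\Big[\mathbf 1\{\varphi(x)=r\}\prod_sg_s\ \Big|\ v_j=v\Big]\le O(1/R)\cdot\mathbb E\Big[\prod_sg_s\ \Big|\ v_j=v\Big].$$

**Lemma 15.** *In the no-case, every cut set has revenue $O(|J|/R^2)$.*

*Proof.* A number $m$ *encodes $r$ at slot $j$* if $u_{j,r}/\Gamma<m\le u_{j,r}$. Let $\varphi_v(x)$ be the answer encoded by the number of cuts on link $x$ at junction $v$. Let $\psi_j(z)$ be the answer encoded by the number of cuts between $v_j$ and $z$. Both may be undefined.

Commodities with $\varphi_{v_j}(x)\ne r$ and $\psi_j(z)\ne r$ pay at most a $2/\Gamma$ fraction of their budgets. Together they yield at most $2|J|/\Gamma\le|J|/R^2$.

For each $z$, the slots at which $\psi_j(z)$ is defined are conflict-free. This follows from (5), since the number of cuts between $v_j$ and $z$ does not increase with $j$. As $r$ is uniform and independent of $z$, the commodities with $\psi_j(z)=r$ yield at most $|J|/R^2$.

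It remains to consider served commodities with $\varphi_{v_j}(x)=r$. Let $\Psi_j$ be the indicator of this equality.

*Step 1: Selecting blocks.* Call slot $j$ *hit* if the descent takes a link at $v_j$ on which $\varphi_{v_j}$ is defined. Call a block hit if one of its slots is hit. Given $v_j$, the probability of $\Psi_j=1$ is at most twice the probability that $j$ is hit. Each $1$-block has at most one first hit slot, so
$$\sum_j\Pr[\Psi_j=1\text{ and no earlier slot of }B_1(j)\text{ is hit}]\le2|J|/N.$$

In the remaining case, all blocks $B_s(j)$ are hit. If the commodity is served, then by (5) none of them has a later sibling that is hit. Define
$$D_B:=\tfrac1{2q}+\tfrac12\mathbf 1\{B\text{ is hit and no later sibling of $B$ is hit}\}.$$
The remaining revenue is then at most
$$2^d\sum_j\mathbb E\Big[\Psi_j\prod_sD_{B_s(j)}\Big].\tag{6}$$
The values $D_B$ of a block and its siblings sum to at most $1$. Summing over the digits $b_1,a_1,b_2,a_2,\dots$ in this order gives
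$$\sum_j\prod_sD_{B_s(j)}\le N^d=|J|/R.\tag{7}$$

*Step 2: Separating the blocks.* Let $g_{j,s}:=\mathbb E[D_{B_s(j)}\mid I,v_j,y_{B_s(j)}]$. We claim that
$$\sum_j\Big|\mathbb E\Big[\Psi_j\prod_sD_{B_s(j)}\Big]-\mathbb E\Big[\Psi_j\prod_sg_{j,s}\Big]\Big|\le\frac{d|J|}{\sqrt N}=\frac{d|J|}{R^2},\tag{8}$$
and that the same holds with $1$ in place of $\Psi_j$.

We may replace $\Psi_j$ by $\mathbb E[\Psi_j\mid z]$, which is a function of $I$, $v_j$ and the $d$ functions $y_{B_s(j)}$. We then exchange the factors in the order $s=d,\dots,1$.

Fix $s$, and let $B=B_s(j)$. Let $g^+_{j,s}$ be the expectation of $D_B$ given $I$, $v_j$, $y_B$, and everything drawn inside the unit of $B$ that contains $j$. By the latter we mean the bypass and link choices of its slots and the functions of the blocks it contains.

This information, together with the functions $y_{B_{s'}(j)}$ for $s'>s$, determines all other current factors. These are $\Psi_j$, the $g_{j,s'}$ with $s'>s$, and the $D_{B_{s'}(j)}$ with $s'<s$. The additional functions are recorded only after $D_B$ is determined, so conditioning on them does not change $g^+_{j,s}$. Exchanging $D_B$ for $g_{j,s}$ therefore costs at most $\mathbb E|g^+_{j,s}-g_{j,s}|$.

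Now let the descent pass through $B$, with $I$ and $y_B$ known in advance. The conditional expectations of $D_B$ form a martingale in $[0,1]$. Its expected squared increments over the $N$ units sum to at most $1$. Moreover, $\mathbb E(g^+_{j,s}-g_{j,s})^2$ is at most the expected squared increment over the unit of $j$. By the Cauchy–Schwarz inequality, the average cost over $j\in B$ is at most $N^{-1/2}$. This proves (8).

*Step 3: Conclusion.* Apply (8), then Lemma 14 at every junction, then (8) with $1$ in place of $\Psi_j$, and finally (7). This bounds (6) by
$$O\Big(\frac1R\Big)\Big(\frac{|J|}R+\frac{d|J|}{R^2}\Big)+O\Big(\frac{|J|}{R^2}\Big)=O\Big(\frac{|J|}{R^2}\Big).\qquad∎$$

*Proof (of Theorem 3).* By Bertrand's postulate, choose a prime $q$ with $\frac12\kappa^{1/18}\le q\le\kappa^{1/18}$. The instance has at most $R^2\le\kappa$ density classes, and its path lengths and budgets are bounded in terms of $\kappa$. Lemmas 13 and 15 give a gap of $\Omega(R)=\Omega(\sqrt\kappa)$. ∎

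## A Missing Proofs in Section 4

We prove Lemma 14. Fix $v$ and $U$, and hence $A$ and $H$. Extend $\varphi$ arbitrarily to all of $\{U\}\times H^d$, and define
$$\Phi(y):=\Pr_{M,r}[\varphi(U,My+r)=r]\qquad(y\in H^d).$$
This function is invariant under $\mathrm{GL}_d(\mathbb F_q)$. Moreover, for every $y$,
$$\mathbb E_{c\in\mathbb F_q^d}\,\Phi(y+c)=1/R,\tag{9}$$
because $Mc+r$ is uniform and independent of $(M,r)$.

For a linear functional $\xi\in H^*$, let $\chi_\xi(y):=\exp(2\pi\mathrm i\,\xi(y)/q)$ and $\hat h(\xi):=\mathbb E[h\overline{\chi_\xi}]$. If $\xi$ does not vanish on the constant function $1$, then $\xi/\xi(1)$ is the evaluation at a unique point of $A$. Put $\theta:=q^{-2R^2}/R$.

### A.1 Uniformly Distributed Functions

**Lemma 16.** *There is a list $\mathcal L$ of at most $R/\theta^2$ functionals with $\xi(1)\ne0$, depending only on $\Phi$, with the following property. If $h_1,\dots,h_d\colon H\to[0,1]$ satisfy $|\hat h_s(\xi)|\le\theta$ for all $s$ and all $\xi\in\mathcal L$, then for uniform $y\in H^d$,*
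$$\mathbb E\Big[\Phi(y)\prod_sh_s(y_s)\Big]\le\frac{2\cdot4^d}R\prod_s\Big(\mathbb E[h_s]+\frac1q\Big).$$

*Proof.* By (9), $R\Phi\le R$ is the density of a probability measure $\mu$ on $H^d$. Let
$$\hat\mu(\xi,\xi'):=\mathbb E_\mu[\chi_\xi(y_1)\chi_{\xi'}(y_2)].$$
By invariance, this is symmetric in $\xi$ and $\xi'$. By (9), it vanishes if $\xi(1)=\xi'(1)=0$ and $(\xi,\xi')\ne(0,0)$. Let $\mathcal L$ consist of the $\xi$ with $\xi(1)\ne0$ such that $|\hat\mu(\xi,\xi')|\ge\theta$ for some $\xi'$. Parseval's identity gives $|\mathcal L|\le R/\theta^2$.

For a function $h$ on $H$, let $\mathsf Ah(y)$ be the average of $h(\gamma\cdot y)$ over the non-zero $\gamma\in\mathbb F_q^d$. Independent non-zero rows form an invertible matrix with probability at least $1/2$. Invariance and Hölder's inequality therefore give
$$\mathbb E_\mu\prod_sh_s(y_s)\le2\,\mathbb E_\mu\prod_s\mathsf Ah_s\le2\prod_s\|\mathsf Ah_s\|_{L^d(\mu)}.$$
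Fix $h=h_s$ with mean $m$. It suffices to show $\|\mathsf Ah\|_{L^d(\mu)}\le4(m+1/q)$.

Let $\Xi$ be the span of the $\xi$ with $|\hat h(\xi)|\ge1/R$, so $|\Xi|\le q^{R^2}$. Put $h':=\sum_{\xi\in\Xi}\hat h(\xi)\chi_\xi$ and $h'':=h-h'$. The function $h'$ averages $h$ over the cosets of a subspace, so it takes values in $[0,1]$.

*The part $h'$.* Let $\xi,\xi'\in\Xi$ be non-zero. By the definition of $\mathcal L$ and the hypothesis on $h$, both $|\hat h(\xi)\hat h(\xi')\hat\mu(\xi,\xi')|$ and $|\hat h(\xi)\hat\mu(\xi,0)|$ are at most $\theta$. Since $|\Xi|^2\theta\le1/R$, it follows that
$$\big|\mathbb E_\mu[(h'(y_1)-m)(h'(y_2)-m)]\big|\le\tfrac1R,\qquad\mathbb E_\mu(h'(y_1)-m)^2\le\mathbb E_\mu h'(y_1)+m^2\le2m+\tfrac1R.$$
Two random non-zero vectors $\gamma,\gamma'$ are proportional with probability at most $q/R$. If they are not, then $(\gamma\cdot y,\gamma'\cdot y)$ has the law of $(y_1,y_2)$ under $\mu$. Using the Cauchy–Schwarz inequality in the proportional case, we obtain
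$$\mathbb E_\mu(\mathsf Ah'-m)^2\le2(qm+1)/R.\tag{10}$$

*The part $h''$.* We have $\widehat{h''}(0)=0$, $|\widehat{h''}|\le1/R$ and $\sum_\xi|\widehat{h''}(\xi)|^2\le1$. Let $\gamma_1,\dots,\gamma_6$ be non-zero vectors of rank at least $4$. Their space of linear relations has dimension $p\le2$. Write a basis of it as the columns of a matrix with rows $c_1,\dots,c_6\in\mathbb F_q^p$. For uniform $y$,
$$\mathbb E\prod_{i=1}^6h''(\gamma_i\cdot y)=\sum_{\eta\in(H^*)^p}\ \prod_{i=1}^6\widehat{h''}(c_i\cdot\eta).$$
We show that this has absolute value at most $R^{-2}$.

- If some $c_i$ is zero, which includes the case $p=0$, the sum vanishes.
- Otherwise, if $p=1$, apply Cauchy–Schwarz to two factors and bound each of the others by $1/R$.
- Otherwise $p=2$. No five rows are proportional, since a relation would then force the sixth $\gamma_i$ to be zero. Hence there are two disjoint pairs of linearly independent rows. Each pair defines a bijection of $(H^*)^2$. Apply Cauchy–Schwarz to the two pairs, and bound each of the two remaining factors by $1/R$.

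Six random non-zero vectors have rank at most $3$ with probability at most $\binom63(q^3/R)^3=20/R^2$, because $d=9$. Thus
$$\mathbb E_\mu(\mathsf Ah'')^6\le R\cdot\mathbb E(\mathsf Ah'')^6\le21/R.\tag{11}$$

Both $|\mathsf Ah-m|$ and $|\mathsf Ah'-m|$ are at most $1$. So (10) and (11) give
$$\mathbb E_\mu|\mathsf Ah-m|^9\le32\,\mathbb E_\mu\big[(\mathsf Ah'-m)^2+(\mathsf Ah'')^6\big]\le736(qm+1)/q^9.$$
Hence $\|\mathsf Ah-m\|_{L^9(\mu)}\le3(m+1/q)$, as required. ∎

### A.2 Proof of Lemma 14

Given $v$ and $U$, call the remaining choices that determine $I$ the *roles*. They say which position of $U$ holds which draw, and which variables were picked. Since the equations are independent and identically distributed, the draws are matched to the positions uniformly at random.

Given the roles, the functions $y_{B_s(j)}$ are independent and uniform on subspaces $H_s\subseteq H$, and $g_s$ is a function on $H_s$. Let $\bar g_s$ be its mean. Put $\nu_s:=\mathbf 1_{H_s}|H|/|H_s|$ and $\tilde g_s:=\nu_sg_s$, extended by zero. Let
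$$Y:=\mathbb E_{y\in H^d}\Big[\Phi(y)\prod_s\tilde g_s(y_s)\Big]\le1.$$
We must show $\mathbb E[Y]\le O(1/R)\cdot\mathbb E\prod_s\bar g_s$, with expectations over $U$ and the roles.

**Choice of $t$.** Number the entries of the list $\mathcal L$ from Lemma 16 for every $U$. Fix $s$ and a position in the list, and let $\xi$ be the entry there. We claim that
$$\mathbb E\big|\widehat{\tilde g_s}(\xi)\big|^2\le2^{-c_qt},$$
where a missing entry contributes $0$. Note that $\widehat{\tilde g_s}(\xi)$ is the Fourier coefficient of $g_s$ at the restriction of $\xi$ to $H_s$.

Embed the $t$-fold equation–variable game in the last $t$ draws of slot $j$, and let the provers share all other random choices. The first prover knows $U$, and answers according to the point of $A$ given by $\xi$. The second knows $I$, so it knows $g_s$ as a function of $y_{B_s(j)}$. It picks a functional $\xi'$ with probability $|\hat g_s(\xi')|^2$, and these probabilities sum to at most $1$. If $\xi'(1)\ne0$, it answers according to the corresponding point.

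When $\xi'$ is the restriction of $\xi$, the second point is the projection of the first, and the provers win. This proves the claim. By Markov's inequality and a union bound, we can choose $t$, depending only on $q$, so that with probability at least $1-R^{-2}$,
$$\big|\widehat{\tilde g_s}(\xi)\big|\le\theta/2\qquad\text{for all }s\in[d],\ \xi\in\mathcal L.\tag{12}$$

**A regular partition.** Call a position of $U$ *special* if it does not hold one of the first $n_j$ equations of slot $j$. The number $n^*$ of special positions depends only on $t$ and on the $n_{j'}$ with $j'>j$. We choose the $n_j$ from the last slot to the first, so $n^*$ is already fixed.

Membership in $H_s$ restricts only the linear parts of a function at the special positions. Hence $\nu_s\le K:=q^{2n^*}$. Let $\delta:=R^{-2}K^{-d}$.

We now apply the weak regularity argument of [4]. For a partition $\mathcal B$ of $H$, let $\Phi_{\mathcal B}$ be the average of $\Phi$ over products of parts. There is a partition $\mathcal B$ such that all $\xi\in\mathcal L$ are constant on its parts and
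$$\Big|\mathbb E\Big[(\Phi-\Phi_{\mathcal B})(y)\prod_sh_s(y_s)\Big]\Big|\le\delta\qquad\text{for all }h_1,\dots,h_d\colon H\to[0,1].\tag{13}$$
To find it, start from the common level sets of $\mathcal L$. If (13) fails, then it fails for indicator functions. Refining by these raises $\mathbb E[\Phi_{\mathcal B}^2]\le1$ by at least $\delta^2$. Thus $|\mathcal B|\le q^{R/\theta^2}2^{d/\delta^2}$, a bound that does not depend on $n_j$. The partition depends on $U$ but not on the roles.

**Choice of $n_j$.** Let $\beta_s:=\|\mathbb E[\nu_s\mid\mathcal B]-1\|_1$. Take two independent choices of the roles for the same $U$, giving $\nu_s$ and $\nu_s'$. Their special positions overlap with probability at most $(n^*)^2/n_j$. If they do not overlap, then $\nu_s$ and $\nu_s'$ are independent functions on $H$, so $\langle\nu_s-1,\nu_s'-1\rangle=0$.

For a part $P\in\mathcal B$, let $\omega$ be the sign of $\langle\nu_s-1,\mathbf 1_P\rangle$. With expectations over the roles,
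$$\mathbb E\big|\langle\nu_s-1,\mathbf 1_P\rangle\big|\le\big\|\mathbb E[\omega(\nu_s-1)]\big\|_2\le\sqrt{\mathbb E\big|\langle\nu_s-1,\nu_s'-1\rangle\big|}\le\frac{Kn^*}{\sqrt{n_j}}.$$
Summing over the parts gives $\mathbb E[\beta_s]\le|\mathcal B|Kn^*/\sqrt{n_j}$. We choose $n_j$ so large that with probability at least $1-R^{-2}$,
$$\beta_s\le\theta/2\qquad\text{for all }s\in[d].\tag{14}$$

**Combining the bounds.** Suppose that (12) and (14) hold, and let $h_s:=\min\{1,\mathbb E[\tilde g_s\mid\mathcal B]\}$. Since $\tilde g_s\le\nu_s$, this truncation removes at most $\beta_s$ in $L^1$. The listed characters are constant on the parts of $\mathcal B$, so $|\hat h_s(\xi)|\le\theta$ for all $\xi\in\mathcal L$. Also $\mathbb E[h_s]\le\bar g_s$.

Apply (13) to the functions $\tilde g_s/K$, and then use $\Phi\le1$ and $\bar g_s\le1$ to account for the truncation:
$$Y\le\mathbb E\Big[\Phi(y)\prod_s\mathbb E[\tilde g_s\mid\mathcal B](y_s)\Big]+R^{-2}\le\mathbb E\Big[\Phi(y)\prod_sh_s(y_s)\Big]+d\theta+R^{-2}.$$
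Lemma 16 bounds the first term on the right. Conditions (12) and (14) fail with probability at most $2R^{-2}$, and $Y\le1$ always. Therefore
$$\mathbb E[Y]\le O(1/R)\cdot\mathbb E\prod_s\Big(\bar g_s+\frac1q\Big)+O(R^{-2}).$$
Finally, $\bar g_s\ge1/(2q)$ gives $\bar g_s+1/q\le3\bar g_s$ and $R^{-1}\le2^d\prod_s\bar g_s$. So the right-hand side is $O(1/R)\cdot\mathbb E\prod_s\bar g_s$. ∎
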